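# Volatility Can Lower the Minimax Regret of Beam Tracking: Tight Finite-Horizon Bounds for Random-Walk Beams

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the best possible finite-horizon regret in the random-walk model used to analyze the MAMBA beam tracking scheme. There are $D$ beams, whose rate distributions perform independent random walks with maximum step $\sigma$. We fix the rate table and consider the worst initial state that keeps a fixed distance from the boundary of the probability simplex. We assume $2\le D\le T$ and $\sigma^2T\log T\le c_0$, which up to constants covers the range in which the published MAMBA bound is nontrivial. Under these assumptions, the minimax Bayesian regret over $T$ slots is, up to constant factors,

$$\min\Big\{\sqrt{DT},\ \Big(\frac{D^3}{\sigma^2\log D}\Big)^{1/4}\Big\}+\sqrt{T\log D}.$$

The lower bound holds for every policy. The upper bound is attained by an index policy that knows $\sigma$ but not the prior. The published bound adds a volatility penalty to the stationary rate, whereas the optimal regret *falls* as the volatility grows. It drops below the stationary lower bound $\sqrt{DT}$, although the benchmark switches to the best beam in every slot. If $D^3\log T$ is small enough compared with $T$, it falls all the way to $\sqrt{T\log D}$. At that point, observing one beam per slot is as good as observing all of them.

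**Index Terms**—Beam tracking, restless multi-armed bandit, Bayesian regret, minimax lower bound, random walk.

## I. INTRODUCTION

A millimeter-wave base station (BS) has to keep selecting a good beam while the beam qualities change. Krunz, Aykin, Sarkar, and Akgun [1] treat this task as a restless multi-armed bandit. In their MAMBA framework, using a beam reveals the highest modulation and coding scheme (MCS) that it currently supports. For the analysis, each beam's distribution over the $M$ outcomes follows a random walk with maximum step $\sigma$, and the initial state is drawn from an arbitrary prior. For adaptive Thompson sampling (ATS) with $D$ beams and $T$ slots, Theorem 4 of [1] states the Bayesian regret bound

$$\mathcal O\Big(M\sqrt{DT\log T}+M\min\big\{T,\ \sigma T\sqrt{8T\log T}\big\}\Big).\tag{1}$$

This improves on the trivial bound $T$ only when $D\le T$ and $\sigma^2T\log T=\mathcal O(1)$.

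We ask how far (1) can be improved in this range, by any policy. Its first term looks nearly optimal, since $\sqrt{DT}$ is unavoidable in a static channel [2]. One might therefore expect only the second term to be improvable. In fact, both are. The hard static instances have many nearly tied beams, and independent random walks destroy such ties. After a transient, only a few beams compete for first place, and the others are cheap to monitor. This gain outweighs the cost of tracking.

Our results hold for a fixed rate table, independent walks, $2\le D\le T$, and $\sigma^2T\log T\le c_0$. Write $L=\log(eD)$ and $t_*=\sqrt{D/L}/\sigma$. The contributions are as follows:

- We prove that every policy has regret $\Omega\big(\sqrt{D\min\{T,t_*\}}+\sqrt{TL}\big)$ under some prior, even if it knows that prior. This limits any improvement of (1).
- We give a policy that knows $\sigma$ and matches this bound, with no logarithmic loss, for every initial state whose outcome probabilities are all at least a fixed $\eta>0$.
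- It follows that the optimal regret for these initial states has three phases. It grows as $\sqrt{DT}$ until time $t_*$, keeps the same order until time $t_*D/L$, and grows as $\sqrt{TL}$ for the rest of the range.

These are statements about the model. We do not claim that ATS attains the optimal rate, and we use none of the lemmas of [1].

## II. RELATED WORK

Slivkins and Upfal [3] introduced bandits whose means follow reflected random walks, and studied their steady-state regret. For noisy feedback, the bounds in [3] and [4] are of order $D\sigma$ per slot, up to logarithms. They concern the stationary regime, where the means are spread uniformly over an interval and near ties are rare. We borrow from them the idea of weighting the cost of a gap by its probability. In our setting the initial state is adversarial and the horizon ends before the walks mix, so the rarity of ties has to come from the drift itself.

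Worst-case theories of nonstationarity use a variation budget [5] or a Hölder condition [6], [7]. Up to logarithms, a random walk satisfies the Hölder condition with exponent $1/2$. For that class, the minimax regret found by Suk [7] is

$$\sqrt{DT}+(D\sigma^2)^{1/4}\,T,\tag{2}$$

again up to logarithms and capped at $T$. Min and Russo [8] bound the Bayesian regret through the entropy rate of the best arm. We know of no earlier guarantee that goes below $\sqrt{DT}$ for worst-case initial means, and of no earlier lower bound that is tight for the finite-horizon random-walk model.

Several of our tools have precedents. Kannan et al. [9] showed that random perturbations can make a bandit problem easier, in their case by perturbing contexts. Lemma 4 below is a Gaussian anti-concentration estimate of the kind found in [10] and in the analysis of perturbed-leader algorithms [11]. Taking the smallest of several windowed confidence bounds is the idea behind RAW-UCB [12]. Confidence levels that depend on the scale go back to MOSS [13]. Lemma 2 adapts the static lower bound of [2].

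## III. SYSTEM MODEL

### A. Beams and Feedback

Fix $M\ge2$ and a normalized rate table $\mathbf v=[v_0,\dots,v_{M-1}]$ with $0=v_0<\dots<v_{M-1}=1$. At time $t$, beam $i$ has a probability vector $\theta_{i,t}$ over the $M$ outcomes, and its mean rate is $\mu_{i,t}=\theta_{i,t}\mathbf v^\top$. In slot $t=1,\dots,T$, the BS selects a beam $a_t$ and observes an outcome drawn from $\theta_{a_t,t}$. Its reward $y_t$ is the corresponding rate. As in the analysis of [1], losses due to the choice of MCS are not counted.

### B. Random-Walk Dynamics

The steps are $\zeta_{i,t}=\epsilon_{i,t}\omega_{i,t}$. Here $\epsilon_{i,t}$ is uniform on $[0,\sigma]$, and $\omega_{i,t}$ is a uniform unit vector whose coordinates sum to zero. All these variables are independent of each other and of the initial state. We set $\theta_{i,t}=\theta_{i,t-1}+\zeta_{i,t}$ unless the step leaves the simplex, in which case it is reflected. The reflection rule will play no role.

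Define the *free mean*

$$S_{i,t}=\mu_{i,0}+\sum_{s\le t}\zeta_{i,s}\mathbf v^\top .$$

Its steps are symmetric and bounded by $\sqrt M\sigma$. Their standard deviation is $\nu=\kappa\sigma$, where $\kappa>0$ depends only on $M$ and $\mathbf v$.

### C. Problem Formulation

Fix $\eta\in(0,1/(2M)]$. Let $\mathcal P_\eta$ be the set of priors on $(\theta_{1,0},\dots,\theta_{D,0})$ under which every coordinate is at least $\eta$. Point masses and correlated priors are included. The Bayesian regret of a policy, and its minimax value, are

$$\mathrm{BR}(T)=\sum_{t=1}^T\mathbb E\big[\max_i\mu_{i,t}-\mu_{a_t,t}\big],\qquad \mathrm{BR}^*(T)=\inf_{\text{policy}}\ \sup_{\mathcal P_\eta}\ \mathrm{BR}(T).$$

All constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $(M,\mathbf v,\eta)$. We assume throughout that

$$2\le D\le T,\qquad \sigma^2T\log T\le c_0,\tag{3}$$

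where $c_0$ is a sufficiently small constant. In particular, $\sigma$ is small. We use the notation

$$L=\log(eD),\qquad t_*=\frac{\sqrt{D/L}}{\sigma},\qquad g_*=\sqrt{D/t_*},\qquad \Pi=\sqrt{Dt_*}=\Big(\frac{D^3}{\sigma^2L}\Big)^{1/4}.$$

For $\sigma=0$, set $t_*=\infty$. The time $t_*$ is when the largest displacement among the beams, about $\sigma\sqrt{tL}$, reaches the hardest static gap $\sqrt{D/t}$.

## IV. PROPOSED BEAM TRACKING ALGORITHM

Until slot $t_0=\lceil t_*\rceil$, the policy runs Tsallis-INF [14]. We use only one fact about that algorithm. For any rewards in $[0,1]$ fixed in advance, its expected regret against each fixed arm over $n$ slots is $\mathcal O(\sqrt{Dn})$.

The remaining slots are divided into *epochs* $(\tau,2\tau]$, with $\tau=Kt_0$ and $K=1,2,4,\dots$. The last epoch is cut at $T$. Each epoch has two length scales,

$$b=\sigma\sqrt{\tau/L},\qquad h=Lb=\sigma\sqrt{\tau L}.$$

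For intuition, if all beams start tied, then $b$ is the typical spacing between the best beams, and $h$ is their lead over the bulk.

The *levels* are the integers $k\ge0$ for which $g_k:=2^k\sqrt\sigma\le1$. Let $\beta\in(0,1)$ and $A\ge8$ be constants, to be fixed in Section V-C. Level $k$ is *near* if $g_k\le\beta b$, *middle* if $\beta b<g_k\le\beta h$, and *far* if $g_k>\beta h$. With $\log^+x=\max\{0,\log x\}$, define

$$\lambda_k=\begin{cases}k+1,&\text{near or middle,}\\ 1+\log^+(g_k/g_*),&\text{far,}\end{cases}\qquad w_k=\Big\lceil\frac{g_k^2}{32MA\sigma^2(k+1)}\Big\rceil,\qquad n_k=\Big\lceil\frac{2A\lambda_k}{g_k^2}\Big\rceil .$$

For each level $k$, the epoch is cut into consecutive *blocks* of $w_k$ slots, the last of which may be shorter. Each level forgets its data at the end of each of its blocks.

**Algorithm 1** (slot $t$ of an epoch)

1. For each beam $i$ and level $k$, let $n_{i,k}$ be the number of earlier uses of $i$ in the current level-$k$ block. Let $\hat\mu_{i,k}$ be the average reward of those uses.
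2. Set $U_i=\min\{\hat\mu_{i,k}+g_k:\ n_{i,k}\ge n_k\}$, with $\min\emptyset=+\infty$.
3. Select $a_t\in\arg\max_iU_i$.

Thus the policy keeps one memory length for each gap size, where ATS has a single forgetting factor.

## V. REGRET ANALYSIS

### A. Preliminaries

Let $\mathcal E$ be the event that every coordinate of $\sum_{s\le t}\zeta_{i,s}$ has absolute value at most $\eta/2$, for all $i$ and all $t\le T$. On $\mathcal E$, no reflection occurs and $\mu_{i,t}=S_{i,t}$.

We use the Komlós–Major–Tusnády theorem [15]. It states that the partial sums $\Sigma_n$ of bounded i.i.d. variables with mean zero and variance one can be coupled with a standard Brownian motion $B$ so that

$$\Pr\Big(\max_{n\le T}|\Sigma_n-B(n)|>C\log T+x\Big)\le Ce^{-x/C}\quad\text{for all }x>0,$$

where $C$ depends only on the law of the summands.

*Lemma 1:* We have $\Pr(\mathcal E^c)\le T^{-3}$. Moreover, there are independent standard Brownian motions $B_i$ such that $W_{i,t}=\mu_{i,0}+\nu B_i(t)$ satisfies

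$$\Pr\Big(\max_{i,\,t\le T}|S_{i,t}-W_{i,t}|>\sqrt\sigma/4\Big)\le T^{-3}.$$

*Proof:* Hoeffding's maximal inequality gives $\Pr(\mathcal E^c)\le2DM\exp(-\eta^2/(8\sigma^2T))$, which is at most $T^{-3}$ by (3).

For $\sigma>0$, the law of $\zeta_{i,s}\mathbf v^\top/\nu$ does not depend on $\sigma$. Apply [15] to each beam separately and take a union bound. With probability at least $1-T^{-3}$, all the errors are $\mathcal O(\sigma\log T)$. Finally, (3) gives $\sqrt\sigma\log T\lesssim c_0^{1/4}$. ■

We also use the chi-squared bound on relative entropy. If all coordinates of $\theta$ and $\theta'$ are at least $\eta/4$, then

$$\mathrm{KL}(\theta\,\|\,\theta')\le 4|\theta-\theta'|^2/\eta.\tag{4}$$

The symbols $\Phi$ and $\phi$ denote the standard normal distribution function and density.

### B. Lower Bounds

Let $\theta^\circ=[1/M,\dots,1/M]$. The first bound is the cost of finding a good beam before the drift takes over.

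*Lemma 2:* There is a prior in $\mathcal P_\eta$ under which every policy has $\mathrm{BR}(T)\gtrsim\sqrt{D\min\{T,t_*\}}$.

*Proof:* Let $c_3=\min\{1/(2M),\sqrt\eta/8\}$, and let $c_2\le1$ be a small constant. Put $n=\min\{T,\lfloor c_2t_*\rfloor\}$ and $\delta=c_3\sqrt{D/n}$. Since $L\le3\log T$, condition (3) gives $t_*\ge D/\sqrt{3c_0}$. Hence $n\ge D$ and $\delta\le c_3$ when $c_0$ is small.

Draw a beam $J$ uniformly at random. Start the other beams at $\theta^\circ$. Start $J$ at the vector obtained from $\theta^\circ$ by moving mass $\delta$ from outcome $0$ to outcome $M-1$. This prior is in $\mathcal P_\eta$.

Let $\mathcal E'$ be the event that $\mathcal E$ holds and $|S_{i,t}-S_{i,0}|\le\delta/4$ for all $i$ and all $t\le n$. It depends only on the steps. For small $c_2$,

$$\Pr(\mathcal E'^c)\le T^{-3}+2D\exp\Big(-\frac{\delta^2}{32M\sigma^2n}\Big)\le\frac18+2D\exp\Big(-\frac{c_3^2L}{32Mc_2^2}\Big)\le\frac12 .$$

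Fix steps in $\mathcal E'$. Let $\mathbb E_j$ refer to the case $J=j$, and let $\mathbb E_0$ refer to the same steps with all beams started at $\theta^\circ$. Let $N_j$ count the uses of beam $j$ in the first $n$ slots. By (4) and the chain rule, the relative entropy between the two laws of the history is at most $8\delta^2\mathbb E_0N_j/\eta$. Pinsker's inequality and concavity then give

$$\frac1D\sum_j\mathbb E_jN_j\le\frac nD+2n\delta\sqrt{\frac n{\eta D}}\le\frac{3n}4 .$$

On $\mathcal E'$, each of these $n$ slots in which $J$ is not used costs at least $\delta/2$. Therefore $\mathrm{BR}(T)\ge\delta n/16\gtrsim\sqrt{Dn}$. ■

The second bound is the cost of the near ties that the drift keeps creating.

*Lemma 3:* Suppose that $T\ge8t_*$ and that all beams start at $\theta^\circ$. Then every policy has $\mathrm{BR}(T)\gtrsim\sqrt{TL}$. This remains true if the BS observes an independent outcome from every beam at the end of every slot.

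*Proof:* Put $g=\sqrt\sigma$ and $n=\lceil1/\sigma\rceil$. Since $\sigma T\ge8\sqrt{D/L}\ge8$, we have $n\le2/\sigma\le T/4$. Fix $t\in[T/2,T]$ and let $u=t-n\ge T/4$. It suffices to show that the expected regret in slot $t$ is $\gtrsim\sqrt{L/T}$.

Let $\mathcal M_i$ be the event that one of the following holds:

- $a_t=i$ and $\mu_{i,t}\le\max_{j\ne i}\mu_{j,t}-g$;
- $a_t\ne i$ and $\mu_{i,t}\ge\max_{j\ne i}\mu_{j,t}+g$.

Each $\mathcal M_i$ forces regret at least $g$, and at most two of these events occur together. The expected regret in slot $t$ is therefore at least $\frac g2\sum_i\Pr(\mathcal M_i)$.

Let $\mathcal H_i$ be generated by all steps of the beams $j\ne i$ and by the steps of beam $i$ up to time $u$. Let $\mathcal T_i\in\mathcal H_i$ be the event that these steps obey the bounds defining $\mathcal E$ and that

$$\Big|S_{i,u}-\max_{j\ne i}S_{j,t}\Big|\le g .$$

*Step 1: On $\mathcal T_i$, we have $\Pr(\mathcal M_i\mid\mathcal H_i)\gtrsim1$.* Let $Z=(\zeta_{i,u+1},\dots,\zeta_{i,t})$. Let $\mathcal B$ be the set of step sequences that raise the free mean by at least $2g$ and whose partial sums all have norm at most $Cg$.

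The change of the free mean has variance at least $\kappa^2g^2$, and $n$ is large when $c_0$ is small. By the central limit theorem, the first requirement has probability at least $2p$, where $p=\Phi(-2/\kappa)/4$. By Doob's inequality, the second fails with probability at most $2/C^2$. Fix $C$ so that $2/C^2\le p$. Then $\Pr(Z\in\mathcal B)\ge p$. For small $c_0$ we also have $Cg\le\eta/4$.

For $z\in\mathcal B$, compare the cases $Z=z$ and $Z=-z$. In both, all coordinates stay at least $\eta/4$ up to time $t$. The two environments differ only in beam $i$, in the last $n$ slots, and by at most $2Cg$ in norm. By (4), the relative entropy between the two laws of $a_t$ is at most $16nC^2g^2/\eta\le32C^2/\eta$. This holds under either form of feedback. The Bretagnolle–Huber inequality [16, Theorem 14.2] gives

$$\Pr(a_t\ne i\mid \mathcal H_i,Z=z)+\Pr(a_t=i\mid \mathcal H_i,Z=-z)\ge\tfrac12e^{-32C^2/\eta}.$$

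On $\mathcal T_i$, both events on the left imply $\mathcal M_i$. The law of $Z$ is symmetric, and $\mathcal B$ is disjoint from $-\mathcal B$. Integrating over $z\in\mathcal B$ proves Step 1.

*Step 2: $\Pr(\mathcal T_i)\gtrsim\sqrt L/(D\sqrt{\sigma T})$.* Let $z_D=\Phi^{-1}(1-1/(2D))\asymp\sqrt L$. With probability $(1-1/D)^{D-1}\ge1/e$, every $W_{j,t}$ with $j\ne i$ lies within $z_D\nu\sqrt t$ of the common initial mean.

On that event, consider the interval of length $g$ centered at $\max_{j\ne i}W_{j,t}$. The independent variable $W_{i,u}$ has density at least $\phi(y)/(\nu\sqrt u)$ on this interval, where

$$y=z_D\sqrt{t/u}+\frac g{2\nu\sqrt u}.$$

Since $\sigma u\ge2\sqrt{D/L}\gtrsim L$, we have

$$y^2-z_D^2\lesssim\frac L{\sigma u}+\sqrt{\frac L{\sigma u}}\lesssim1 .$$

Hence $\phi(y)\gtrsim\phi(z_D)\ge z_D\Phi(-z_D)=z_D/(2D)$. Lemma 1 now yields

$$\Pr(\mathcal T_i)\ge\frac{c\sqrt L}{D\sqrt{\sigma T}}-2T^{-3}$$

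for a constant $c>0$. The first term is at least $c\sigma^{-1/2}T^{-3/2}$, so it dominates when $c_0$ is small.

Together, the two steps show that the expected regret in slot $t$ is $\gtrsim g\sqrt L/\sqrt{\sigma T}=\sqrt{L/T}$. ■

### C. Upper Bound

Fix a deterministic initial state with all coordinates at least $\eta$, and fix an epoch. For a slot $u$ of the epoch, let the *leader* $\ell$ be the smallest index that maximizes $S_{i,u}$. Put

$$d_i=S_{\ell,u}-S_{i,u},\qquad N_u(x)=\mathbb E\,\#\{i\ne\ell:\ d_i\le x\}.$$

The next lemma shows that few beams are close to the leader, wherever they started.

*Lemma 4:* Let $C_1=1+4/\kappa$. For all $x\ge\sqrt\sigma$, we have $N_u(x)\le e^{C_1x/b}-1$.

*Proof:* The vector $W=(W_{i,u})_i$ has independent Gaussian coordinates with variance $\nu^2u$. Let $p_i$ be the probability that coordinate $i$ is the largest, so that $\sum_ip_i=1$.

Coordinate $i$ is within $2x$ of the maximum exactly when it becomes the largest after being increased by $2x$. By the Neyman–Pearson lemma, this has probability at most $\Phi(\Phi^{-1}(p_i)+y)$, where $y=2x/(\nu\sqrt u)$.

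The map $p\mapsto\Phi(\Phi^{-1}(p)+y)$ is concave, because its derivative $\exp(-y\Phi^{-1}(p)-y^2/2)$ is decreasing. Thus the expected number of coordinates within $2x$ of the maximum is at most $D\,\Phi(\Phi^{-1}(1/D)+y)$.

The function $\log\Phi$ is concave. Its derivative at $\Phi^{-1}(1/D)$ is at most $1+\sqrt{2\log D}\le2\sqrt L$, by the Mills ratio bound $\phi(z)/\Phi(-z)\le1+z$ for $z\ge0$. The expected number is therefore at most $e^{2y\sqrt L}\le e^{4x/(\kappa b)}$.

When the coupling of Lemma 1 succeeds, $d_i\le x$ implies that $W_{i,u}$ is within $2x$ of the maximum. Removing the leader from the count gives $N_u(x)\le e^{4x/(\kappa b)}-1+DT^{-3}$. The last term is at most $T^{-1/2}\le x/b$, and the claim follows. ■

We now fix $\beta=1/(40C_1)$. Write $\Lambda=1+\log K$. From $t_*\le t_0\le2t_*$ and $g_*=\sigma\sqrt{t_*L}$, we obtain

$$K\le\frac{h^2}{g_*^2}\le2K,\qquad \frac Dh\le\frac\Pi{\sqrt K},\qquad \tau h\lesssim\Pi K^{3/2},\qquad\frac{\sigma\tau}b=\sqrt{\tau L}.\tag{5}$$

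Also, $b/\sqrt\sigma\ge(D/L^3)^{1/4}$ and $h/\sqrt\sigma\le\sqrt{2K}(DL)^{1/4}$. Since $2^k=g_k/\sqrt\sigma$ and $k+1\ge1$, there is a constant $c_1>0$, independent of $A$, such that

$$c_1L\le k+1\lesssim L\Lambda+\log^+(g_k/h)\qquad\text{at every middle or far level.}\tag{6}$$

We fix $A=8+1/c_1$.

Consider a level-$k$ block with first slot $u$. For each beam $i$, define three quantities:

- $O_i$ is the maximum of $|S_{i,t}-S_{i,t'}|$ over slots $t,t'$ of the block.
- $\bar\xi_{i,n}$ is the average of $y_t-\mu_{i,t}$ over the first $n$ uses of $i$ in the block, if that many uses occur.
- $F_i$ is the maximum of $0$ and of those $-\bar\xi_{i,n}$ with $n\ge n_k$ that are defined.

Let $\mathcal G$ be the $\sigma$-field generated by all the steps.

*Lemma 5:* The variables $O_i$ are independent of the steps up to time $u$. For every integer $q\ge1$,

$$\Pr(O_i>qg_k/2)\le2e^{-A(k+1)q^2},\qquad\Pr(F_i>qg_k/2\mid\mathcal G)\le e^{-A\lambda_kq^2}.$$

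Moreover, $\Pr(\bar\xi_{i,n}\text{ is defined and exceeds }g_k\mid\mathcal G)\le e^{-2ng_k^2}$ for every $n\ge1$.

*Proof:* The variable $O_i$ depends on at most $w_k-1$ steps after time $u$, each bounded by $\sqrt M\sigma$. If $O_i>qg_k/2$, then some partial sum of these steps exceeds $qg_k/4$ in absolute value. Hoeffding's maximal inequality gives the first bound.

Now condition on $\mathcal G$. Each term $y_t-\mu_{i,t}$ is centered given the past and has a range of length one. By Hoeffding's lemma, for $x>0$ and either sign, the running product of the factors $\exp(\pm4x(y_t-\mu_{i,t})-2x^2)$ over the uses of $i$ is a supermartingale. By Ville's inequality, the probability that $\pm\bar\xi_{i,n'}\ge x$ for some $n'\ge n$ is at most $e^{-2nx^2}$. Both remaining bounds follow. ■

Suppose that $\mathcal E$ holds and that slot $t$ has regret $\Delta>0$. Write $a=a_t$, and let $k$ be the smallest level with $\Delta\le16g_k$. Let $n=n_{a,k}$ be the count in Algorithm 1.

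We call $t$ a *sampling slot* of level $k$ if $n<n_k$, or if $n\ge n_k$ and $\bar\xi_{a,n}>g_k$. Otherwise we call it an *error slot*. Since $w_0-1<n_0$, every slot with $k=0$ is a sampling slot.

*Lemma 6:* The expected regret of the sampling slots of the epoch is $\lesssim\sqrt{\tau L}+\Pi\Lambda^2K^{-1/2}$.

*Proof:* Fix a level-$k$ block. Let $Q$ be the number of beams $i$ for which $0<\max_jS_{j,t}-S_{i,t}\le16g_k$ at some slot $t$ of the block. Only these beams can be used in its level-$k$ sampling slots, and the set of them is $\mathcal G$-measurable.

Each of them has at most $n_k$ sampling slots of the first kind. By Lemma 5, its conditional expected number of slots of the second kind is at most $\sum_{n\ge1}e^{-2ng_k^2}\le1/(2g_k^2)\le n_k$. The expected cost of the block is therefore at most

$$32g_kn_k\,\mathbb EQ\lesssim\lambda_k\,\mathbb EQ/g_k.\tag{7}$$

Any counted beam $i\ne\ell$ satisfies $d_i\le16g_k+O_i+O_\ell$. If $\ell$ itself is counted, then some other beam overtakes it during the block, and that beam satisfies the same inequality. Hence

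$$Q\le2\,\#\{i\ne\ell:\ d_i\le16g_k+O_i+O_\ell\}.$$

Condition on the steps up to time $u$, and split according to the value of $\lceil\max\{O_i,O_\ell\}/g_k\rceil$. Lemma 5 gives

$$\mathbb EQ\lesssim N_u(20g_k)+\sum_{q\ge1}N_u(20qg_k)\,e^{-A(k+1)q^2}.\tag{8}$$

The number of level-$k$ blocks in the epoch is

$$\lesssim1+(k+1)\sigma^2\tau/g_k^2,\qquad\text{where }\ \sigma^2\tau=Lb^2=h^2/L.\tag{9}$$

*Near levels.* Lemma 4 and the inequality $e^x-1\le xe^x$ give $N_u(20qg_k)\lesssim qe^{q/2}g_k/b$. Thus $\mathbb EQ\lesssim g_k/b$. The second term of (9) dominates the first, so level $k$ costs $\lesssim(k+1)^24^{-k}\sigma\tau/b$. By (5), these costs sum to $\lesssim\sqrt{\tau L}$.

*Middle levels.* Here $N_u(20qg_k)\le e^{qL/2}$, and $A(k+1)\ge L$ by (6). So (8) gives $\mathbb EQ\lesssim\sqrt D$. By (6) and (9), we have $\lambda_k\lesssim L\Lambda$, and there are $\lesssim L^2\Lambda$ blocks. Summing (7) over the levels with $g_k>\beta b$, the total is

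$$\lesssim L^3\Lambda^2\sqrt D/b=L^4\Lambda^2\sqrt D/h\lesssim\Lambda^2D/h .$$

*Far levels.* Put $\rho=g_k/(\beta h)>1$ and use $Q\le D$. By (6) and (9), there are $\lesssim\Lambda$ blocks. By (5), $\lambda_k\lesssim\Lambda+\log\rho$. Level $k$ therefore costs $\lesssim\Lambda(\Lambda+\log\rho)D/(\rho h)$. Since $\rho$ doubles from one level to the next, the total is $\lesssim\Lambda^2D/h$.

Finally, $D/h\le\Pi K^{-1/2}$ by (5). ■

*Lemma 7:* The expected regret of the error slots of the epoch is $\lesssim\sqrt{\tau L}+\Pi K^{-5/2}$.

*Proof:* Fix a slot $t$, and let $i^*$ be the smallest index that maximizes $S_{i,t}$. We first show that if $t$ is an error slot, then there is a level $j$ such that

$$V>g_j\quad\text{and}\quad\Delta\le16V,\qquad\text{for }V=O_a\ \text{ or }\ V=O_{i^*}+F_{i^*}.\tag{10}$$

Here $O$ and $F$ refer to the level-$j$ block containing $t$.

In an error slot $k\ge1$, so $8g_k<\Delta\le16g_k$. If $O_a>g_k$ at level $k$, take $j=k$ and $V=O_a$. Otherwise,

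$$U_{i^*}\le U_a\le\mu_{a,t}+3g_k\le\mu_{i^*,t}-\Delta/2 .$$

In particular, $U_{i^*}$ is finite. Let $j$ be a level that attains it, and let $V=O_{i^*}+F_{i^*}$. Then $U_{i^*}\ge\mu_{i^*,t}-V+g_j$, so $V\ge g_j+\Delta/2$. This proves (10).

Let $R_j$ equal $\Delta$ if $t$ is an error slot and (10) holds at level $j$, and let it be zero otherwise. We bound $\sum_j\mathbb ER_j$.

*Near levels.* Let $u$, $\ell$ and $d_i$ refer to the level-$j$ block containing $t$. Put $V_i=\max\{O_i+F_i,\ O_\ell+F_\ell\}$.

Suppose $R_j>0$. The beams $a$ and $i^*$ are distinct, and $V$ belongs to one of them. If that beam is not $\ell$, call it $i$. If it is $\ell$, call the other beam $i$. In either case $i\ne\ell$ and $V_i\ge V$. The gap of $i$ in slot $t$ is at most $\Delta$, so $d_i\le\Delta+O_i+O_\ell\le18V_i$. Consequently,

$$R_j\le\sum_{i\ne\ell}16V_i\,\mathbf 1\{V_i>g_j,\ d_i\le18V_i\}.$$

Condition on the steps up to time $u$, which determine $\ell$ and the $d_i$. By Lemma 5, $V_i>qg_j$ then has probability at most $6e^{-A(j+1)q^2}$. Split into the cases $qg_j<V_i\le(q+1)g_j$ and apply Lemma 4. This gives

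$$\mathbb ER_j\lesssim\sum_{q\ge1}qg_j\,N_u(36qg_j)\,e^{-A(j+1)q^2}\lesssim\frac{g_j^2}b\sum_{q\ge1}q^2e^{q-A(j+1)q^2}\lesssim\frac{g_j^2}b\,e^{-2j}.$$

Since $g_j^2=4^j\sigma$, the near levels contribute $\lesssim\sigma/b$.

*Middle and far levels.* We have $V\le V^+:=\max_iO_i+F_{i^*}$, and $i^*$ is $\mathcal G$-measurable. Also, $D\le e^{(j+1)/c_1}$ by (6). Lemma 5 and the choice of $A$ give

$$\Pr(V^+>qg_j)\le2e^{-8(j+1)q^2}+e^{-8\lambda_jq^2}.$$

Hence $\mathbb ER_j\lesssim g_j\big(e^{-8(j+1)}+e^{-8\lambda_j}\big)$.

Because $g_j\le g_j^2/(\beta b)$, the terms $g_je^{-8(j+1)}$ sum to $\lesssim\sigma/b$. At middle levels $\lambda_j=j+1$, so only the far levels remain. There $e^{-8\lambda_j}\le(g_*/g_j)^8$, and

$$\sum_{g_j>\beta h}g_j(g_*/g_j)^8\lesssim h(g_*/h)^8\le hK^{-4}.$$

Each slot therefore costs $\lesssim\sigma/b+hK^{-4}$. Multiplying by $\tau$ and using (5) completes the proof. ■

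### D. The Minimax Regret

*Theorem 8:* Fix $M\ge2$, the rate table $\mathbf v$, and $\eta\in(0,1/(2M)]$. There is a constant $c_0>0$ such that, in the model of Section III, whenever $2\le D\le T$ and $\sigma^2T\log T\le c_0$,

$$\mathrm{BR}^*(T)\ \asymp\ \min\Big\{\sqrt{DT},\ \Big(\frac{D^3}{\sigma^2\log D}\Big)^{1/4}\Big\}+\sqrt{T\log D}.$$

The implied constants depend only on $(M,\mathbf v,\eta)$. The lower bound also holds for policies that know the prior. The upper bound is attained, simultaneously for all priors in $\mathcal P_\eta$, by the policy of Section IV, which uses $\sigma$.

*Proof:* Since $L\asymp\log D$, the stated rate is equivalent to $\sqrt{D\min\{T,t_*\}}+\sqrt{TL}$.

For the lower bound, suppose first that $T<8t_*$. Then Lemma 2 gives regret $\gtrsim\sqrt{DT}\ge\sqrt{TL}$. If $T\ge8t_*$, use whichever of the priors in Lemmas 2 and 3 gives the larger bound.

For the upper bound, it suffices to treat a deterministic initial state. The event $\mathcal E^c$ contributes at most $T\cdot T^{-3}\le1$.

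Let $n=\min\{T,t_0\}$, and let $i_0$ be a best beam at time $0$. Draw the outcomes of all beams in advance. The guarantee of Tsallis-INF then bounds the regret against $i_0$ in the first $n$ slots by $\mathcal O(\sqrt{Dn})$. In those slots, the expected shortfall of $i_0$ against the best beam is at most

$$1+2n\,\mathbb E\max_{i,\,t\le n}|S_{i,t}-S_{i,0}|\lesssim1+n\sigma\sqrt{nL}\lesssim\sqrt{Dn}.$$

Here we used Hoeffding's maximal inequality and $n\le2t_*$. This settles the case $T\le t_0$, which includes $\sigma=0$.

If $T>t_0$, the first $t_0$ slots cost $\lesssim\Pi$. By Lemmas 6 and 7, the epochs together cost

$$\lesssim\sum_{\substack{K=1,2,4,\dots\\ Kt_0<T}}\Big(\sqrt{Kt_0L}+\Pi\,\frac{(1+\log K)^2}{\sqrt K}\Big)\lesssim\sqrt{TL}+\Pi .$$

The total is $\lesssim\Pi+\sqrt{TL}$, as required. ■

## VI. PERFORMANCE COMPARISON

This section compares rates analytically. For fixed $D$ and $T$, Theorem 8 divides the volatilities allowed by (3) into three ranges.

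| Volatility | Order of $\mathrm{BR}^*(T)$ |
|---|---|
| $\sigma T\le(D/L)^{1/2}$ | $\sqrt{DT}$ |
| $(D/L)^{1/2}\le\sigma T\le(D/L)^{3/2}$ | $D^{3/4}\sigma^{-1/2}L^{-1/4}$ |
| $\sigma T\ge(D/L)^{3/2}$ | $\sqrt{TL}$ |

In the second range, the order of the regret does not depend on the horizon and decreases with $\sigma$. The third range is nonempty when $(D/L)^3\log T\le c_0T$. There, the regret is smaller than in a static channel by a factor of order $\sqrt{D/L}$. Once $\sigma T\ge8(D/L)^{3/2}$, Lemma 3 shows that measuring all beams in every slot, at no cost, would improve the minimax regret by only a constant factor.

The next table takes $D=T^{1/4}$ and ignores logarithms.

| $\sigma$ | Bound (1) | Hölder rate (2) | Theorem 8 |
|---|---|---|---|
| $0$ | $T^{5/8}$ | $T^{5/8}$ | $T^{5/8}$ |
| $T^{-3/4}$ | $T^{3/4}$ | $T^{11/16}$ | $T^{9/16}$ |
| $T^{-5/8}$ | $T^{7/8}$ | $T^{3/4}$ | $T^{1/2}$ |
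| $T^{-9/16}$ | $T^{15/16}$ | $T^{25/32}$ | $T^{1/2}$ |

The rate (2) is optimal when an adversary chooses the paths [7]. The last two columns therefore show that adversarial drift and independent random drift of the same size move the minimax regret in opposite directions.

## VII. CONCLUSIONS

We found the minimax Bayesian regret of random-walk beam tracking up to constant factors. The result assumes a fixed rate table, independent walks of known volatility, initial states bounded away from the boundary, and the range (3). In this setting, the volatility penalty in (1) can be removed, and the stationary term can be reduced as well, from $\sqrt{DT}$ to as little as $\sqrt{T\log D}$. No further improvement in order is possible.

**Future Directions:** Our lower bounds also apply to the class of all priors. Our upper bound does not cover initial states on the boundary of the simplex, where reflection can crowd the best beams together. We have not tracked the dependence of the constants on $M$. We also leave open whether the same rate is attainable without knowing $\sigma$, and how much of the gain survives when the walks of neighboring beams are correlated.

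## REFERENCES

[1] M. Krunz, I. Aykin, S. Sarkar, and B. Akgun, "Online reinforcement learning for beam tracking and rate adaptation in millimeter-wave systems." Abridged version in *Proc. IEEE INFOCOM*, 2020.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM Journal on Computing*, vol. 32, no. 1, pp. 48–77, 2002.

[3] A. Slivkins and E. Upfal, "Adapting to a changing environment: the Brownian restless bandits," in *Proc. COLT*, pp. 343–354, 2008.

[4] A. Slivkins, "Contextual bandits with similarity information," *Journal of Machine Learning Research*, vol. 15, 2014.

[5] O. Besbes, Y. Gur, and A. Zeevi, "Optimal exploration–exploitation in a multi-armed bandit problem with non-stationary rewards," *Stochastic Systems*, vol. 9, no. 4, pp. 319–337, 2019.

[6] A. G. Manegueu, A. Carpentier, and Y. Yu, "Generalized non-stationary bandits," arXiv:2102.00725, 2021.

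[7] J. Suk, "Adaptive smooth non-stationary bandits," arXiv:2407.08654, 2024.

[8] S. Min and D. J. Russo, "An information-theoretic analysis of nonstationary bandit learning," arXiv:2302.04452, 2023.

[9] S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu, "A smoothed analysis of the greedy algorithm for the linear contextual bandit problem," in *Proc. NeurIPS*, 2018.

[10] V. Chernozhukov, D. Chetverikov, and K. Kato, "Comparison and anti-concentration bounds for maxima of Gaussian random vectors," *Probability Theory and Related Fields*, vol. 162, pp. 47–70, 2015.

[11] J. Abernethy, C. Lee, A. Sinha, and A. Tewari, "Online linear optimization via smoothing," in *Proc. COLT*, 2014.

[12] J. Seznec, P. Ménard, A. Lazaric, and M. Valko, "A single algorithm for both restless and rested rotting bandits," in *Proc. AISTATS*, 2020.

[13] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

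[14] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," *Journal of Machine Learning Research*, vol. 22, 2021.

[15] J. Komlós, P. Major, and G. Tusnády, "An approximation of partial sums of independent RV's, and the sample DF. II," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 34, pp. 33–58, 1976.

[16] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
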